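# The Screening Capacity Needed to Find the Fittest Protein Variant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Nov and Wein (2005), the fitness of a protein is a sum of random residue effects plus an independent nonadditive term. We determine how many variants must be screened to find the fittest one. Our results hold as the number $n$ of sites grows, with fixed parameters and positive residue and nonadditivity variances. When the number of mutations is unrestricted, the critical capacity is $e^H$, where $H$ is asymptotic to an explicit multiple of $n^{2/3}$. The optimal success probability at capacity $K$ is $\Phi((\log K-H)/\sqrt{v_*H})+o(1)$, where $v_*\approx0.872$ does not depend on the parameters. Two screening periods attain this probability, and no number of periods improves on it. If the first of two periods consists of the single mutants, however, the required capacity is exponential in $n$. When variants may carry at most $p=p(n)$ mutations, we find the logarithm of the critical capacity to first order. Polynomial capacity suffices if and only if $p=O(\log n)$.

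**Key words:** protein design, fitness landscape, library size, adaptive screening, extreme values.

## 1. INTRODUCTION

A PROTEIN DESIGNER CAN MEASURE only a tiny fraction of the possible sequences. If mutations acted additively, this would matter little, since the best residue could be found separately at each site. Once fitness has a nonadditive component, the sequence predicted to be best need not be the fittest, and the designer must work down a list of candidates. We ask how long that list must be, and whether further screening periods can shorten it.

Nov and Wein (2005) proposed a four-parameter Gaussian model with such a component, and fitted it to the antibody data of Wu *et al.* (1998). In their two-period strategy, the designer first screens low-order mutants and then screens the variants of highest conditional mean fitness. They bounded the outcome of the second period when the first consists of all single mutants and the number of mutations is capped. The bound loosens as the cap grows, and they conjectured that the fault lies with the bound rather than with the strategy. They left the problem with more than two periods open.

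Several other lines of work are related. Nov (2012) computed the size at which a randomly generated library is likely to contain one of the top variants, without using a predictive model. Yuan *et al.* (2022) studied regret in directed evolution by bandit methods. Neidhart *et al.* (2014) located the global maximum of a rough Mt. Fuji landscape with equal slopes at all sites. For independent candidates, the relation between predicted and true ranks belongs to the theory of concomitants (David and Galambos, 1974).

The closest mathematical work concerns the random energy model (Derrida, 1981) in a random field. De Oliveira Filho *et al.* (2006) computed its free energy, and Arguin and Kistler (2014) analyzed its extremes rigorously. We borrow from this literature the method of balancing the number of candidates against their additive deficit. There the noise variance is proportional to $n$. In the Nov–Wein model it is constant, so the outcome is decided by the few sites at which two residues are nearly tied.

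These near ties explain the exponent $2/3$. The number of sequences within $x$ of the additive optimum has a logarithm of order $\sqrt{nx}$, as for integer partitions (Hardy and Ramanujan, 1918). Their largest nonadditive term is of order $(nx)^{1/4}$, which balances the deficit when $x$ is of order $n^{1/3}$. We turn this calculation into a limit law for the optimal success probability, a sharp formula for the expected fitness lost at smaller capacities, and a threshold for every mutation cap. To our knowledge, no matching bounds on this capacity were previously available.

In Section 2, we bound all multiperiod strategies and approach the bound in two periods. Sections 3 and 4 treat the problem without and with a mutation cap, and Section 5 concludes. The technical estimates are proved in the Appendix.

## 2. THE MULTIPERIOD DESIGN PROBLEM

We state the problem in Section 2.1. Section 2.2 solves it for a designer who is told the residue effects, and Section 2.3 removes the need for this information.

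### 2.1. The model

Label the wild-type residue at each site by $0$ and its $q=19$ substitutes by $1,\dots,q$. Let $d(s)$ be the number of mutations in a sequence $s$. The residue effects are $f_i(0)=0$ and $f_i(r)=\mu_i+\tilde f_i(r)$ for $r\ge1$. The wild type has fitness zero, and every other sequence has fitness

$$F_s=a(s)+\epsilon_s,\qquad a(s)=\sum_{i=1}^n f_i(s_i).\tag{1}$$

The variables $\mu_i\sim N(m,\sigma_S^2)$, $\tilde f_i(r)\sim N(0,\sigma_R^2)$ and $\epsilon_s\sim N(0,\sigma_N^2)$ are independent. Throughout, $m<0$, $\sigma_S\ge0$, $\sigma_R>0$ and $\sigma_N>0$ are fixed and known, and $n\to\infty$. We write $\mathbf f$ for the array of effects, and put

$$\sigma^2=\sigma_S^2+\sigma_R^2,\qquad M_i=\max_{r\ge1}f_i(r).$$

Logarithms are natural, and $\Phi$ is the standard normal distribution function.

Given a cap $1\le p\le n$, the feasible variants are $\mathcal F=\{s:1\le d(s)\le p\}$, and $s^*$ is the fittest of them. A strategy screens at most $K$ feasible variants in $T$ periods, choosing each batch from the earlier observations. Let $P_T(K)$ be the largest achievable probability of screening $s^*$. Let $V_T(K)$ be the largest achievable value of $E[F_D]$, where $D$ is the screened set and $F_D=\max_{s\in D}F_s$. Both are nondecreasing in $K$ and $T$, and $T=\infty$ denotes fully sequential screening.

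Let $a^*=\max_{d(s)\le p}a(s)$, and define

$$\Delta(s)=a^*-a(s),\qquad N(x)=|\{s\in\mathcal F:\Delta(s)\le x\}|,\qquad R=N(\Delta(s^*)).\tag{2}$$

Thus $R$ is the position of the fittest variant when $\mathcal F$ is listed in decreasing order of $a$. Denote the first $K$ entries of this list by $O_K$.

### 2.2. A bound for any number of periods

For all $n$, $p$ and $K$,

$$P_\infty(K)\le P(R\le K),\qquad V_\infty(K)\le E[F_{O_K}].\tag{3}$$

To prove this, reveal $\mathbf f$ to the designer, so that the fitness values become independent. We show by induction on $k$ that, with $k$ screens left, it is optimal under either objective to screen the $k$ remaining variants of largest $a$.

Whichever variant is screened next, the induction hypothesis gives an optimal continuation that does not depend on the outcome. It therefore suffices to compare fixed sets. Replacing a member $s'$ of such a set by an unscreened nonmember $s$ with $a(s)\ge a(s')$ stochastically increases its maximum. It also cannot reduce the chance of containing $s^*$. Indeed, exchanging $\epsilon_s$ and $\epsilon_{s'}$ preserves the conditional distribution and maps the event $\{s^*=s'\}$ into $\{s^*=s\}$. This completes the induction.

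### 2.3. Approaching the bound in two periods

Put $B=\lceil p^2\log^2n\rceil$ and $K_0=2qnB$. For large $n$, there is a random variable $\eta\ge0$, with $E[\eta]=O((\log n)^{-1/2})$, such that for every $K$,

$$P_2(K+K_0)\ge P\big(N(\Delta(s^*)+2\eta)\le K\big),\qquad V_2(K+K_0)\ge E[F_{O_K}]-2E[\eta].\tag{4}$$

If $p=1$, we screen all of $\mathcal F$. Otherwise, for each site $i$ and substitute $r$, choose $B$ distinct sequences with $\min(p,4)-1$ mutations, none at $i$. There are enough of these for large $n$. The first-period design $D_1$ contains each of them with and without the mutation $(i,r)$.

The mean of the $B$ differences estimates $f_i(r)$ with error variance $2\sigma_N^2/B$. The error of the conditional mean of $f_i(r)$, given all first-period data, is therefore a centered normal variable with at most this variance. Let $\eta$ be $p$ times the largest absolute error. Then

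$$E[\eta]\le 2p\sigma_N\sqrt{\log(2qn)/B},$$

and the conditional mean $\hat a(s)$ of $a(s)$ satisfies $|\hat a(s)-a(s)|\le\eta$ on $\mathcal F$.

In the second period, apply the Nov–Wein rule and screen the $K$ unscreened variants of largest $\hat a$. Every variant ranked ahead of $s^*$ has $\Delta(s)\le\Delta(s^*)+2\eta$, which gives the first inequality in (4). For each $j$, the $j$th variant selected has additive value at least the $j$th largest one outside $D_1$, less $2\eta$. The noise terms outside $D_1$ are independent of $\mathbf f$ and of the data. Coupling them rank by rank gives the second inequality.

## 3. DESIGN WITHOUT A MUTATION CAP

In this section $p=n$. We state the optimal success probability in Section 3.1 and derive it in Sections 3.2 and 3.3. Section 3.4 treats expected fitness, and Section 3.5 evaluates two common simplifications.

### 3.1. The critical capacity

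Let $\varphi_\mu$ and $\Phi_\mu$ be the density and distribution function of $N(\mu,\sigma_R^2)$. With expectations taken over $\mu\sim N(m,\sigma_S^2)$, define for $h\ge0$

$$\begin{aligned}
\rho(h)&=q\,E\big[\varphi_\mu(h)\Phi_\mu(h)^{q-1}\big],\\
\lambda_0(h)&=q(q-1)\,E\int_h^\infty\varphi_\mu(t)^2\Phi_\mu(t)^{q-2}\,dt,\\
\lambda(h)&=2\rho(h)+\lambda_0(h).
\end{aligned}\tag{5}$$

Appendix A shows that $\lambda(h)$ is the density at zero of the gap between the two largest of $h,f_i(1),\dots,f_i(q)$. For now we need only $\lambda=\lambda(0)$.

Let $\gamma_i(r)=\max_{r'}f_i(r')-f_i(r)$, so that $\Delta(s)=\sum_i\gamma_i(s_i)$. Let $g_i$ be the smallest positive gap at site $i$, and let $s^\circ$ be the sequence with $\Delta(s^\circ)=0$. For $\beta>0$, define a product distribution $Q$ on sequences by

$$Q_i(r)=e^{-\beta\gamma_i(r)-\psi_i},\qquad \psi_i=\log\sum_{r=0}^qe^{-\beta\gamma_i(r)}.\tag{6}$$

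The entropy $\chi_i$ of $Q_i$ is positive and decreases with $\beta$. Hence there is a unique $\beta$ satisfying $nE[\chi_1]=\sigma_N^2\beta^2/2$, and it tends to infinity with $n$. We fix this $\beta$. By Appendix A, $E[\chi_1]\sim\pi^2\lambda/(6\beta)$, so

$$H\triangleq\frac{\sigma_N^2\beta^2}{2}\sim\frac12\left(\frac{\pi^2\lambda\sigma_N\,n}{3}\right)^{2/3}.\tag{7}$$

**Main result.** *Uniformly in $K\ge1$ and $2\le T\le\infty$,*

$$P_T(K)=\Phi\left(\frac{\log K-H}{\sqrt{v_*H}}\right)+o(1),\qquad v_*=\frac29+\frac{16\zeta(3)}{3\pi^2},\tag{8}$$

*where $\zeta$ is the Riemann zeta function.*

The landscape parameters thus enter (8) only through $H$. By (3), the upper bound in (8) will follow from

$$\frac{\log R-H}{\sqrt H}\Rightarrow N(0,v_*).\tag{9}$$

### 3.2. The location of the fittest variant

Let $e_i$, $v_i$ and $w_i$ be the mean, variance and third moment of $\beta\gamma_i$ under $Q_i$, so that $\chi_i=\psi_i+e_i$. These quantities are uniformly bounded and independent across sites. Put $\Psi=\sum_i\psi_i$ and $X=(\sum_i\chi_i-H)/\sqrt H$. The moments in (22), with Chebyshev's inequality and Lyapunov's central limit theorem, give

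$$X\Rightarrow N(0,\kappa),\qquad \frac{\sum_ie_i}{H}\to\frac12,\qquad\frac{\sum_iv_i}{H}\to1,\qquad\frac{\sum_iw_i}{H^{3/2}}\to0.\tag{10}$$

Here $\kappa=2\zeta(3)/\zeta(2)-1$, and the last three limits are in probability. In particular, $\Psi/H\to1/2$.

Define $Y(s)$ by

$$\beta\Delta(s)+\Psi=H+\sqrt H\,Y(s),\qquad\text{so that}\qquad Q(s)=e^{-H-\sqrt H\,Y(s)}.\tag{11}$$

We claim that the conditional distribution of $s^*$ given $\mathbf f$ is within $o_P(1)$, in total variation, of

$$\tilde Q(s)\propto Q(s)\,e^{-Y(s)^2/4}.\tag{12}$$

Since $X$ is tight, it suffices to consider deterministic sequences of arrays $\mathbf f$ along which $X\to x$ and the last three limits in (10) hold. Along such a sequence, Lyapunov's theorem shows that $Y\Rightarrow N(x,1)$ under $Q$. Also, $\max_sQ(s)=e^{-\Psi}\to0$, so the exclusion of the wild type from $\mathcal F$ is immaterial.

Because $\sqrt H/\beta=\sigma_N/\sqrt2$, the variant $s^*$ maximizes

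$$Z_s=\epsilon_s/\sigma_N-Y(s)/\sqrt2.$$

Fix $z\in\mathbb R$, and put

$$\omega=\frac{z-\frac12\log(4\pi H)}{\sqrt{2H}},\qquad t_s=\sqrt{2H}+\omega+\frac{Y(s)}{\sqrt2}.$$

Expanding $t_s^2$ and using (11) gives the identity

$$P(Z_s>\sqrt{2H}+\omega)=J_s\,e^{-z}\,Q(s)\,e^{-(\omega+Y(s)/\sqrt2)^2/2},\tag{13}$$

where $J_s=\sqrt{4\pi H}\,e^{t_s^2/2}(1-\Phi(t_s))$.

By Mills' ratio, $J_s\to1$ uniformly when $Y(s)$ is bounded. Moreover, $\Delta\ge0$ implies $Y(s)\ge-(\frac12+o(1))\sqrt H$ for all $s$. Hence $J_s\le\sqrt{2H}/t_s\le2$ for large $n$. Since $\omega\to0$ and $Y$ is tight under $Q$,

$$\sum_s\Big|P(Z_s>\sqrt{2H}+\omega)-e^{-z}Q(s)e^{-Y(s)^2/4}\Big|\to0.$$

Now split $\mathcal F$ into two arbitrary sets. Pass to a subsequence along which the sums of $Q(s)e^{-Y(s)^2/4}$ over them converge to $c'$ and $c''$, where necessarily $c'+c''>0$. The maxima of $Z_s$ over the two sets are independent, and the probabilities in (13) tend to zero uniformly. On the scale of $z$, the maxima therefore have limiting distribution functions $\exp(-c'e^{-z})$ and $\exp(-c''e^{-z})$. The first maximum is the larger with limiting probability $c'/(c'+c'')$. This proves the claim.

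Multiplying the $N(x,1)$ density by $e^{-y^2/4}$ and normalizing, we obtain $Y(s^*)\Rightarrow N(2x/3,\,2/3)$. To convert $Y$ into a rank, note from (11) that for fixed $t$ and $\delta>0$,

$$Q(t-\delta\le Y\le t)\,e^{H+(t-\delta)\sqrt H}\le|\{s:Y(s)\le t\}|\le e^{H+t\sqrt H}.$$

The first factor has a positive limit. By monotonicity in $t$ and tightness of $Y(s^*)$,

$$\frac{\log R-H}{\sqrt H}=Y(s^*)+o_P(1).\tag{14}$$

Averaging over $X$ gives a centered normal limit with variance $\frac49\kappa+\frac23=v_*$. This proves (9).

### 3.3. Attaining the bound

Adding $2\eta$ to $\Delta(s^*)$ changes $Y(s^*)$ by $o_P(1)$, and $K_0$ is polynomial in $n$. Thus (4) gives the lower bound in (8) when $\log K=H+t\sqrt H$ with $t$ fixed. Monotonicity in $K$ makes the convergence uniform, and (8) is proved.

A much shorter first period also suffices. Choose $k$ so that $2^k/n\to\infty$, however slowly, and $2^k\le n^2$. We use Hadamard designs (Plackett and Burman, 1946). Assign to the sites distinct nonzero vectors $b_1,\dots,b_n$ spanning $\mathbb F_2^k$. For $j\in\mathbb F_2^k$ and $r\ge1$, let $s(j,r)$ carry residue $r$ where $j\cdot b_i=1$, and the wild-type residue elsewhere. Screen the $q(2^k-1)$ distinct variants with $j\ne0$, and put

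$$\hat f_i(r)=-2^{1-k}\sum_j(-1)^{j\cdot b_i}F_{s(j,r)}.$$

By orthogonality, the errors are centered normal, independent of $\mathbf f$, and have covariance matrix at most $4\sigma_N^22^{-k}$ times the identity.

In the second period, screen in decreasing order of $\sum_i\hat f_i(s_i)$, with $\hat f_i(0)=0$. This is increasing order of $\Delta(s)-\mathcal E(s)$, where $\mathcal E(s)$ is the error in the estimate of $a(s)-a(s^\circ)$. If $s$ and $s^\circ$ differ at $l$ sites, then $\mathcal E(s)$ has conditional variance at most $8\sigma_N^2l2^{-k}$. With $\alpha=\exp(8H2^{-k})$, Chernoff's bound gives

$$E\big[\,|\{s:\Delta(s)-\mathcal E(s)\le x\}|\;\big|\;\mathbf f\,\big]\le e^{\beta x}\prod_i\big(1+\alpha(e^{\psi_i}-1)\big)\le e^{\beta x+\alpha\Psi}.$$

Since $H^{3/2}=O(n)$, we have $(\alpha-1)\Psi=o_P(\sqrt H)$. Choose $x$ so that $\beta x+\Psi=H+(t-\delta)\sqrt H$. By Markov's inequality, with probability tending to one, a total capacity of $e^{H+t\sqrt H}$ covers every variant with $\Delta-\mathcal E\le x$.

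The first-period design has $Q$-mass at most $qn^2e^{-\Psi}$. By (12), $s^*$ therefore agrees, with probability tending to one, with the fittest variant outside that design. The latter is independent of the estimation errors, so $\mathcal E(s^*)=o_P(1)$. Apart from an event of vanishing probability, the strategy thus succeeds whenever $Y(s^*)\le t-2\delta$. Letting $\delta\downarrow0$ shows that it attains (8).

### 3.4. Expected fitness below the critical capacity

*If $\log K\sim xH$ with $0<x\le1$, then for every $T\ge2$,*

$$E[F_{s^*}]-V_T(K)=\sigma_N\sqrt{2H}\left(\frac34-\sqrt x+\frac{x^2}{4}+o(1)\right).\tag{15}$$

To see this, we use Appendix C.3 with $p=n$. It shows that for fixed $t>0$,

$$\log N\big(t^2\sigma_N\sqrt{2H}/4\big)=(t+o_P(1))H.$$

By Appendix B, $(F_{O_K}-a^*)/(\sigma_N\sqrt{2H})$ converges in probability to $\max_{t\le x}(\sqrt t-t^2/4)$. The corresponding limit for $F_{s^*}$ is the unrestricted maximum $3/4$, attained at $t=1$.

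It remains to pass to expectations. Given $\mathbf f$, the nonnegative loss $F_{s^*}-F_{O_K}$ is a $2\sigma_N$-Lipschitz function of independent standard normals. Its conditional variance is thus at most $4\sigma_N^2$, by the Gaussian Poincaré inequality. Jensen's inequality applied to $\log\sum_se^{\beta F_s}$ bounds its conditional mean by $\Psi/\beta+\beta\sigma_N^2/2+g_1$, where $g_1$ allows for $s^\circ$ being the wild type. The loss therefore has second moment $O(H)$, so its ratio to $\sqrt H$ is uniformly integrable. Now (3) and (4) yield (15).

Letting $x\downarrow0$, we see that every strategy of polynomial capacity loses at least $(\frac34-o(1))\sigma_N\sqrt{2H}$, which is of order $n^{1/3}$.

### 3.5. Two simplifications and their cost

*Screening only the single mutants first.* This is the special case analyzed by Nov and Wein, and it was the first stage in Wu *et al.* (1998). Let $c_1$ be the conditional Shannon entropy of $s_1^\circ$ given the $q$ single-mutant observations at site 1. The conditional distribution of the effects is a nondegenerate normal, so $c_1>0$.

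*Fix $0<\delta<c_1$. After this first period, any second and final period of size at most $e^{(c_1-\delta)n}$ has success probability tending to zero. Size $e^{(c_1+\delta)n}$ suffices for success probability tending to one.*

Indeed, $s^*$ and $s^\circ$ differ at no more than

$$|\{i:\beta g_i\le1\}|+\beta\Delta(s^*)=O_P(n^{2/3})$$

sites, while a Hamming ball of radius $n^{3/4}$ contains $e^{o(n)}$ sequences. The sites remain independent given the data. By the law of large numbers, the realized $s^\circ$ has conditional probability $e^{-c_1n+o_P(n)}$.

In the first case, the balls around the screened variants form a set of at most $e^{(c_1-\delta/2)n}$ sequences, chosen from the first-period data. This set contains $s^\circ$ with probability tending to zero. In the second case, we screen the balls around all sequences whose conditional probability of being $s^\circ$ is at least $e^{-(c_1+\delta/2)n}$.

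*Combinatorial libraries.* A combinatorial library is a product $L_1\times\dots\times L_n$ of sets of residues. The table algorithm of Nov and Wein builds one by admitting residues in increasing order of their gaps. Put $c_2=6(\log2)/\pi^2$.

*Suppose that the library is chosen knowing $\mathbf f$ but not the noise terms, and fix $\delta>0$. If its log size is at most $(1-\delta)c_2H\log H$, it contains $s^*$ with probability tending to zero. The table of all residues with $\beta\gamma_i(r)\le(1+\delta)\log H$ has log size $(1+\delta+o_P(1))c_2H\log H$, and contains $s^*$ with probability tending to one.*

By Appendix A, for fixed $t>0$ there are $(t+o_P(1))(6/\pi^2)H\log H$ sites with $\beta g_i\le t\log H$. Only $o_P(H)$ of them have a third residue in this range. This gives the size of the table.

In a library of the smaller size, with probability tending to one, at least $H$ sites with $\beta g_i\le(1-\delta/2)\log H$ have $|L_i|=1$. At each of them, $Q_i(L_i)\le1-H^{\delta/2-1}/20$. The $Q$-mass of the library therefore tends to zero. Conversely, for sufficiently small fixed $\theta>0$, the mass outside the table is at most

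$$qH^{-(1+\delta)(1-\theta)}\sum_ie^{-\theta\beta g_i}=O_P\big(H^{1-(1+\delta)(1-\theta)}\big)\to0.$$

Both conclusions transfer from $Q$ to $s^*$ by (12).

## 4. DESIGN WITH A MUTATION CAP

We now let $p=p(n)$ be arbitrary. The critical capacity is stated in Section 4.1 and derived in Section 4.2.

### 4.1. Four regimes

Put $\nu=\sigma_N^2/\sigma^2$. Let $h$ be the smallest nonnegative number with $nP(M_1>h)\le p$. For $b>1$, define $G(b)=b-\pi\cot(\pi/b)$, which decreases from $\infty$ to $0$. Every sequence of caps has a subsequence in one of the following regimes:

$$H(n,p)=\begin{cases}
\dfrac{p\nu}{p+\nu}\log n, & \text{(a) } p\text{ fixed},\\[2mm]
\nu\log n, & \text{(b) } p\to\infty,\ p/\log n\to0,\\[2mm]
\nu b^2\log n,\ \text{ where } cG(b)=\nu b^2, & \text{(c) } p/\log n\to c\in(0,\infty),\\[2mm]
\dfrac12\left(\dfrac{\pi^2\lambda(h)\sigma_N\,n}{3}\right)^{2/3}, & \text{(d) } p/\log n\to\infty.
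\end{cases}\tag{16}$$

**Threshold under a cap.** *Let $H^*=\max\{\log n,H(n,p)\}$. In each regime, for fixed $\delta>0$,*

$$P_\infty(K)\to0\ \text{ if }\ \log K\le(1-\delta)H^*,\qquad P_2(K)\to1\ \text{ if }\ \log K\ge(1+\delta)H^*.\tag{17}$$

In regime (d), $H(n,p)/\log n\to\infty$ (Appendix C.3). Polynomial capacity therefore suffices if and only if $p=O(\log n)$.

When $\nu<1$, the critical capacity is $n^{1+o(1)}$ for all caps up to $(\log n)/G(\nu^{-1/2})$. The estimates of Nov and Wein give $\nu=0.14/0.43$, and place this boundary at about $0.41\log n$ mutations.

### 4.2. Derivation of the threshold

Let $\ell=\log n$ in regimes (a)–(c), and $\ell=(n\lambda(h))^{2/3}$ in regime (d). Define

$$J(b)=\frac b\pi\sin\frac\pi b,\qquad W(b)=\frac{G(b)}b+\log J(b).$$

Then $G'=bW'$, and $W$ also decreases from $\infty$ to $0$. Appendix C shows that $\ell^{-1}\log N(\xi\sqrt\ell)\to I(\xi)$ in probability for each $\xi>0$, where

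$$I(\xi)=\begin{cases}
p-p\big(1-\xi/(\sqrt2p\sigma)\big)_+^2, & \text{(a)},\\
\sqrt2\,\xi/\sigma, & \text{(b)},\\
cG(b)\ \text{ at }\ \xi=c\sigma W(b)/\sqrt2, & \text{(c)},\\
\pi\sqrt{\xi/3}, & \text{(d)}.
\end{cases}\tag{18}$$

In each case $I$ is concave, and $\sigma_N\sqrt{2I(\xi)}-\xi$ has a positive maximum at a unique point $\xi^*$. This point satisfies $I=\sigma_N^2(I')^2/2$; in regime (c), $I'=\sqrt2b/\sigma$. Solving gives $\ell I(\xi^*)=H(n,p)$. By Appendix B, $\log R/H(n,p)\to1$ in probability, and the same holds for $\log N(\Delta(s^*)+2\eta)$.

Since $\log K_0\le(1+o(1))H^*$, the second part of (17) follows from (4). When $H^*=H(n,p)$, the first part follows from (3).

In the remaining case $p=O(\log n)$, and it suffices to prove $P_\infty(K)\le pK/n$. Fix the entire landscape, mark one mutated site of $s^*$, and relabel the sites by a uniform random permutation. The relabeling preserves the distribution of the model. The observations depend only on the identities of the sites mutated so far, so each newly mutated site is uniform among those that remain. A strategy mutates at most $pK$ sites, and hence reaches the marked one with probability at most $pK/n$.

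## 5. CONCLUDING REMARKS

At the capacities studied here, the second-period rule of Nov and Wein is asymptotically optimal among all multiperiod strategies, provided that the first period estimates the residue effects accurately. Without a cap, their own first-period order is enough if continued through the four-site mutants, since it then contains the design of Section 2.3. Stopping at the single mutants raises the logarithm of the required capacity from order $n^{2/3}$ to order $n$.

The ranked list also matters. Screening an entire combinatorial table multiplies the logarithm of the capacity by a factor of order $\log n$. Sorting a larger table, as Nov and Wein suggest, moves this cost from the laboratory to the computer. The procedure of Lawler (1972) avoids it, by listing the best $K$ sums in time polynomial in $n$ and $K$.

Our results are asymptotic, and we make no claim about their accuracy for a few dozen sites. We proved the Gaussian transition (8) and the loss formula (15) only without a cap. Under a cap, (17) determines $\log K$ only to first order. Finally, the exponent $2/3$ relies on the model's assumption that the nonadditivity variance does not grow with the number of mutations. The capped results do not require extrapolating that assumption beyond $p$ mutations.

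## APPENDIX

### A. Near ties at one site

We omit the site index and give the wild-type residue a value $h\ge0$. Let $\gamma(r)$ be the gaps from the largest of $h,f(1),\dots,f(q)$, and let $g<g'$ be the two smallest positive gaps. The site has type $-$ if $h$ is the largest value, type $+$ if it is the second largest, and type $0$ otherwise. Constants depend only on the landscape parameters.

Let $\varphi_f$ be the $N(m,\sigma^2)$ density. The density of $M$ is

$$\rho(t)=q\,\varphi_f(t)\,P\big(f(2),\dots,f(q)\le t\mid f(1)=t\big).$$

The last factor is positive and continuous. It tends to one as $t\to\infty$, because $\sigma_R>0$. Since also $\lambda_0(h)\le CP(f(1)>h)$, we have, uniformly in $h\ge0$,

$$\lambda(h)\asymp\rho(h)\asymp\varphi_f(h)\asymp(1+h)P(M>h).\tag{19}$$

Moreover, $\varphi_f(h+x)\le\varphi_f(h)e^{C(1+h)|x|}$, and $\rho(h+x)/\rho(h)\to1$ as $(1+h)x\to0$.

If $g'\le x$, then either two substitutes lie within $x$ of $h$, or three lie above $h$ and within $x$ of one another. Given one effect, any one or two others have a bounded conditional density. Hence

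$$P(g'\le x)\le C\lambda(h)\,x^2e^{C(1+h)x}.\tag{20}$$

The event $\{g\le x\}$ with type $-$ is $\{h-x\le M<h\}$. With type $+$, it is $\{h<M\le h+x\}$, less a subset of $\{g'\le x\}$. With type $0$, it has probability

$$q(q-1)E\int_h^\infty\varphi_\mu(t)\big[\Phi_\mu(t+x)-\Phi_\mu(t)\big]\Phi_\mu(t)^{q-2}dt=\lambda_0(h)x+O(\lambda(h)x^2).$$

As $(1+h)x\to0$, the three probabilities are therefore $\rho(h)x$, $\rho(h)x$ and $\lambda_0(h)x$, up to $o(\lambda(h)x)$. For every $x>0$, their sum is at most $C\lambda(h)xe^{C(1+h)x}$.

Suppose that $\beta/(1+h)\to\infty$, and that $k$ is a smooth function with $|k(u)|+|k'(u)|\le Ce^{-u/2}$. Integration by parts and dominated convergence give

$$E[k(\beta g)]=\frac{\lambda(h)}\beta\left(\int_0^\infty k(u)\,du+o(1)\right),\qquad E[e^{-\beta g'/2}]=O\left(\frac{\lambda(h)}{\beta^2}\right).\tag{21}$$

Define $\psi,e,v,w,\chi$ from these gaps as in Section 3. Deleting all but the two best residues changes each of them, and $\chi^2$, by $O(e^{-\beta g'/2})$. With two residues and $u=\beta g$, the first three are

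$$\log(1+\exp(-u)),\qquad\frac{u}{1+\exp(u)},\qquad\frac{u^2\exp(u)}{(1+\exp(u))^2}.$$

Applying (21), we find that $E[w]=O(\lambda(h)/\beta)$ and

$$\frac{\beta}{\lambda(h)}\,E\big[(\psi,\ e,\ v,\ \chi^2)\big]\to\left(\frac{\zeta(2)}2,\ \frac{\zeta(2)}2,\ \zeta(2),\ 2\zeta(3)-\zeta(2)\right).\tag{22}$$

For the last entry, substitute $y=1/(1+\exp(u))$ and use the symmetry about $1/2$. The integral becomes

$$\int_0^1\left[\frac{y\log^2y}{1-y}+\log y\,\log(1-y)\right]dy=(2\zeta(3)-2)+(2-\zeta(2)).$$

### B. From counts to maxima

Suppose that $\ell\to\infty$ and that $\ell^{-1}\log N(\xi\sqrt\ell)\to I(\xi)>0$ in probability for each $\xi>0$, where $I$ is continuous on $[0,\infty)$. Suppose also that for some $\theta>0$,

$$\log\sum_{s\in\mathcal F}e^{-\theta\sqrt\ell\,\Delta(s)}\le C\ell\tag{23}$$

with probability tending to one.

Given $\mathbf f$, the noise terms are independent normals. Their maximum over $\{\Delta\le\xi\sqrt\ell\}$ is thus $\sqrt\ell\,(\sigma_N\sqrt{2I(\xi)}+o_P(1))$. Consequently,

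$$\max_{\Delta(s)\le\xi\sqrt\ell}\frac{F_s-a^*}{\sqrt\ell}\ge\sigma_N\sqrt{2I(\xi)}-\xi-o_P(1),$$

$$\max_{\xi'\sqrt\ell\le\Delta(s)\le\xi\sqrt\ell}\frac{F_s-a^*}{\sqrt\ell}\le\sigma_N\sqrt{2I(\xi)}-\xi'+o_P(1).$$

Dividing $[0,\xi]$ into short intervals shows that the first maximum converges in probability to $\max_{t\le\xi}(\sigma_N\sqrt{2I(t)}-t)$.

For large fixed $\xi$, on the event (23), the conditional probability that some variant with $\Delta>\xi\sqrt\ell$ has fitness above $a^*$ is at most

$$\sum_{\Delta(s)>\xi\sqrt\ell}e^{-\Delta(s)^2/(2\sigma_N^2)}\le\exp\left\{\ell\left(C+\theta\xi-\frac{\xi^2}{2\sigma_N^2}\right)\right\}\to0.$$

Assume now that $\sigma_N\sqrt{2I(\xi)}-\xi$ has a positive maximum, attained only at $\xi^*>0$. These bounds show that $(F_{s^*}-a^*)/\sqrt\ell$ converges to that maximum, and that $\Delta(s^*)/\sqrt\ell\to\xi^*$. By continuity of $I$ and monotonicity of $N$,

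$$\ell^{-1}\log N\big(\Delta(s^*)+o_P(\sqrt\ell)\big)\to I(\xi^*)$$

in probability.

### C. Counting the nearly optimal variants

We verify (18) and (23) in each regime. In C.1 and C.2, mutating a site means giving it its best substitute.

**C.1. Regime (a).** For $0<u<1$, there are $n^{u+o_P(1)}$ sites with $M_i\ge\sigma\sqrt{2(1-u)\ell}$. Also, $\max_iM_i\le(1+o_P(1))\sigma\sqrt{2\ell}$. Hence $a^*=(1+o_P(1))p\sigma\sqrt{2\ell}$. Mutating any $p$ of these sites gives $n^{pu+o_P(1)}$ variants with

$$\Delta/\sqrt\ell\le\sqrt2p\sigma(1-\sqrt{1-u})+o_P(1).$$

This is the lower bound in (18).

For $t>0$, the expected number of $k$-site mutants with $a(s)\ge t\sqrt\ell$ is at most $n^{k-t^2/(2k\sigma^2)+o(1)}$. The exponent increases with $k$. Markov's inequality, together with $|\mathcal F|=n^{p+o(1)}$, gives the upper bound. The size of $\mathcal F$ also gives (23).

**C.2. Regimes (b) and (c).** Here $nP(M_1>h)=p$ and $h\sim\sigma\sqrt{2\ell}$. Put $\tau=\sigma/\sqrt{2\ell}$. We have $P(M_1>t)\sim qP(f_1(1)>t)$ as $t\to\infty$, and the hazard rate of $f_1(1)$ at $h+o(\sqrt\ell)$ is $(1+o(1))/\tau$. Therefore

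$$nP(M_1>h-\tau y)=p\,e^{(1+o(1))y+o(1)}\qquad\text{for }|y|=o(\ell).\tag{24}$$

Log-concavity of the normal tail also gives $nP(f_1(1)>h-\tau y)\le pe^{\vartheta_ny}$ for all real $y$, where $\vartheta_n\to1$.

Give site $i$ the position $u_i=e^{(h-M_i)/\tau}$. By (24), any fixed interval in $[0,\infty)$ of length $t$ contains $(t+o_P(1))p$ positions.

Fix $b>1$, write $J=J(b)$, and put $k(u)=1/(1+(u/J)^b)$. The identity

$$\int_0^\infty\frac{u^{t-1}}{1+u^b}\,du=\frac{\pi/b}{\sin(\pi t/b)},$$

its derivative at $t=1$, and an integration by parts yield

$$\int_0^\infty k=1,\qquad\int_0^\infty k\log u=W(b)-1,\qquad\int_0^\infty\log\big(1+(J/u)^b\big)=b.$$

The binary entropy of $k(u)$ is $\log(1+(J/u)^b)+bk(u)\log(u/J)$, so its integral is $G(b)$.

Next, with sums over all sites and substitutes,

$$\sum_{i,r}\frac{(f_i(r)-h)_+}{\tau}=p+o_P(p),\qquad\sum_{i,r}\log\big(1+J^be^{b(f_i(r)-h)/\tau}\big)=bp+o_P(p).\tag{25}$$

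The means follow from (24) by integration by parts, with the log-concavity bound supplying domination. The same bound and independence across sites show that both variances are $O(p)$.

The first sum gives $a^*\le ph+\tau p(1+o_P(1))$. The $p$ smallest positions are asymptotically uniform on $[0,1]$, and none exceeds $1+o_P(1)$. Mutating these sites gives the reverse inequality.

Put $\beta=b/\tau$ and $h'=h-\tau\log J>0$. Since

$$\sum_{s\in\mathcal F}e^{\beta a(s)}\le e^{\beta h'p}\prod_{i,r}\big(1+e^{\beta(f_i(r)-h')}\big),$$

equation (25) gives $\log\sum_{\mathcal F}e^{-\beta\Delta}\le-bp\log J+o_P(p)$. This proves (23), and also

$$\log N(x)\le bx/\tau-bp\log J+o_P(p).$$

In regime (b), take $x=\xi\sqrt\ell$ and let $b\downarrow1$. In regime (c), take $x=\tau pW(b)$. These choices give the upper bounds in (18).

For the lower bound in regime (b), put $y=\xi\sqrt\ell/(\tau p)$, so that $y\to\infty$ and $y=o(\ell)$. By (24), there are $pe^{(1+o_P(1))y}$ sites with $M_i>h-\tau y$. They have at least $e^{(1+o_P(1))py}$ subsets of size $p$. Each subset gives a variant with $\Delta\le(\xi+o_P(1))\sqrt\ell$, and $py=\sqrt2\xi\ell/\sigma$, as required.

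For the lower bound in regime (c), divide $(\delta,1/\delta]$ into intervals of length at most $\delta^2$. In an interval with right endpoint $u$, mutate any fraction $k(u)$ of the sites, rounded down. Let $n\to\infty$ and then $\delta\downarrow0$. Stirling's formula gives $e^{p(G(b)+o(1))}$ choices, each with at most $p$ and at least $(1-o(1))p$ mutations.

Complete each choice to exactly $p$ mutations, using unchosen sites with positions in $(1,3]$. At most $e^{o(p)}$ choices lead to the same variant. Every resulting variant has

$$\Delta=\tau p\left(1+\int_0^\infty k\log u+o(1)\right)=\tau p\,(W(b)+o(1)).$$

Continuity of $I$ now gives (18).

**C.3. Regime (d).** Here $nP(M_1>h)\asymp p$, so (19) gives $\ell^{3/2}\asymp p(1+h)$. Also, $h=O(\sqrt{\log n})$, with $h\asymp\sqrt{\log n}$ when $p\le\sqrt n$. It follows that

$$\frac{\sqrt\ell}{1+h}\to\infty,\qquad\frac\ell{\sqrt p}\to\infty,\qquad\frac\ell{\log n}\to\infty.$$

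Use the gaps of Appendix A with this $h$, and put $\Gamma(s)=\sum_i\gamma_i(s_i)$ and $A=ph+\sum_i(M_i-h)_+$. Then

$$A-a(s)=\Gamma(s)+h\,(p-d(s)).\tag{26}$$

Call $s$ *balanced* if $d(s)\le p$ and $h(p-d(s))=0$. To *switch* a site is to replace its best residue by its second best. This changes $d$ by $-1$, $+1$ or $0$ at a site of type $+$, $-$ or $0$, respectively.

Fix $\theta,\delta>0$ and put $\beta=\theta\sqrt\ell$. The sequence with $\Gamma=0$ has a binomial number of mutations, with mean $p$ if $h>0$ and at most $p$ if $h=0$. It can therefore be balanced by $O_P(\sqrt p)=o_P(\ell)$ switches. By Appendix A, each of the types $+$ and $-$ has order $\ell$ sites with $\beta g_i\le\delta$. Using these *reserve* sites for the switches shows that $0\le A-a^*=o_P(\sqrt\ell)$.

By (26), (22) and Chebyshev's inequality,

$$\log\sum_{s\in\mathcal F}e^{-\beta\Delta(s)}\le\beta(A-a^*)+\sum_i\psi_i=\ell\left(\frac{\pi^2}{12\theta}+o_P(1)\right).$$

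This proves (23), and bounds $\ell^{-1}\log N(\xi\sqrt\ell)$ by $\theta\xi+\pi^2/(12\theta)+o_P(1)$. Choosing $\theta$ so that $\xi=\pi^2/(12\theta^2)$ gives the upper bound $\pi\sqrt{\xi/3}$.

For the lower bound, keep this $\theta$. Classify the sites by type and by the interval $(j\delta,(j+1)\delta]$ containing $\beta g_i$, for $1\le j\le\delta^{-2}$. By Appendix A, each interval contains $\delta\ell/\theta+o_P(\ell)$ sites, and its numbers of sites of types $+$ and $-$ differ by $o_P(\ell)$.

Starting from the sequence with $\Gamma=0$, switch any fraction $1/(1+e^{j\delta})$ of each class, rounded down. The net change in $d$ is $o_P(\ell)$, and is the same for all such choices. One fixed set of $o_P(\ell)$ reserve switches therefore balances them all.

Let $n\to\infty$ and then $\delta\downarrow0$. Stirling's formula and the integrals in (22) show that we obtain

$$\exp\left\{\ell\left(\frac{\pi^2}{6\theta}+o(1)\right)\right\}$$

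distinct balanced sequences. Each satisfies

$$\Delta\le\Gamma=\sqrt\ell\left(\frac{\pi^2}{12\theta^2}+o(1)\right)=(\xi+o(1))\sqrt\ell.$$

Since $\pi^2/(6\theta)=\pi\sqrt{\xi/3}$, this completes the proof of (18).
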